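# Improved Generalization Bounds Through Early Stopping of the Vote

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mason, Bartlett and Baxter bounded the error of a convex combination of classifiers using any cost function obtained by polling $N$ randomly chosen voters, with a penalty proportional to $\sqrt N$. We ask what happens if the poll may stop as soon as its outcome is clear. We prove that, up to an absolute constant, $N$ can be replaced by the *average* number of voters polled on the *training* examples. This holds for every stopping rule and every kind of voter, with relative entropy in place of the logarithm of the class size, and with no extra logarithmic factor. The bound is tight even at zero training cost, and it is false if the voters are consulted in a learned order. The same method determines the worst-case generalization gap of every margin cost function, under a relative entropy constraint, up to a constant factor: it is the modulus of continuity of the cost in the arcsine of the margin.

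**Keywords:** voting methods, margins analysis, PAC-Bayesian bounds, stopping times

## 1. Introduction

A voting classifier predicts with the sign of a convex combination $f$ of base classifiers $h:X\to\{-1,1\}$ from a class $H$. The weights form a distribution $Q$ on $H$, and a voter drawn from $Q$ is correct on $(x,y)$ with probability $(1+\alpha)/2$, where $\alpha=yf(x)$ is the *margin*. Schapire et al. (1998) bounded the error of $f$ by replacing it with a committee of independent draws from $Q$. Mason, Bartlett and Baxter (2000) saw that any bounded function of the committee's vote can be used.

**Theorem 1** (*Mason et al.* (2000))**.** *Let $H$ be finite. For each $N$, let $\Psi_N$ take values in an interval of length $B$, and let $C_N(\alpha)$ be its expected value at the average of $N$ independent signs of mean $\alpha$. Suppose that $C_N(\alpha)\ge \mathbf 1[\alpha\le0]$. With probability at least $1-\delta$ over a sample $S$ of $m$ independent examples from $P$, all $N$ and all $f\in\operatorname{co}(H)$ satisfy*

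$$\Pr_P[yf(x)\le0]\le \mathbf E_S C_N(yf(x))+B\sqrt{\frac{N\ln|H|+\ln(N(N+1)/\delta)}{2m}}.$$

Here every example faces a committee of the same size. Resolving a margin $\theta$ takes about $1/\theta^2$ voters, and the penalty charges this amount even if a handful would settle most examples. Ensembles are often evaluated with a stopping rule for just this reason (Hernández-Lobato et al., 2009; Kalman & Moscovich, 2026). We ask whether the saving in time is also a saving in sample size. Can $N$ be replaced by the average number of voters consulted on the training set?

To our knowledge, later work does not address this. Langford, Seeger and Megiddo (2001) replaced $\ln|H|$ by a relative entropy, for committees of fixed size. Koltchinskii and Panchenko (2002) handled Lipschitz cost functions, paying for the largest slope. Larsen and Schalburg (2025) found the optimal bound in terms of the fraction of margins below one threshold. PAC-Bayesian bounds that allow optional stopping (Chugg et al., 2023; Li & Long, 2026) stop the stream of examples, whereas we stop the stream of voters separately on each example.

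The difficulty is that the proof of Theorem 1 uses one committee for all examples, and that committee must be large enough for the slowest of them. Section 2 shows that the answer is nevertheless yes. Section 3 derives a margin bound that can be polynomially smaller than those above, and determines the generalization gap of an arbitrary margin cost function. Section 4 shows that the main bound is tight, and that a reduction to fixed committees must lose a factor $\sqrt{\log m}$.

## 2. Theory

Let $P$ be a distribution on any space of examples $z$, and let $H$ be any measurable space of voters. Voters may give real scores, choose among many labels, or abstain. Fix a prior $Q_0$ on $H$ and write $\mathrm{KL}(Q)=\mathrm{KL}(Q\|Q_0)$. For a finite class with the uniform prior, $\mathrm{KL}(Q)\le\ln|H|$. As usual, we assume that suprema over $Q$ are measurable.

**Definition 2.** A *poll* assigns to each example $z$ a possibly randomized procedure, which inspects voters $h_1,h_2,\dots$ in turn, stops after $\tau\ge1$ of them, and reports a number $\Psi$. If it never stops, $\Psi=0$. When the voters are drawn independently from $Q$, its *cost* and *size* are

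$$C(Q,z)=\mathbf E_Q\Psi,\qquad N(Q,z)=\mathbf E_Q\tau .$$

The poll is fixed before the sample is drawn, and sees $Q$ only through the voters. Theorem 1 concerns polls with constant $\tau$. As another example, draw voters until one does not abstain, and report whether it errs. The size is then the reciprocal of the weight of the voters that do not abstain, which can be arbitrarily large.

Our main result is the following.

**Theorem 3.** *There is an absolute constant $K$ such that, for any poll with reports in $[0,B]$, with probability at least $1-\delta$ over $S\sim P^m$, every $Q$ satisfies*

$$\bigl|\mathbf E_PC(Q,z)-\mathbf E_SC(Q,z)\bigr|\le KB\sqrt{\frac{\bar N\,\mathrm{KL}(Q)+\ln(2\bar N/\delta)}{m}},\qquad\text{where }\bar N=\mathbf E_SN(Q,z).$$

Nothing is assumed about the tails of $\tau$, or about the size of the poll off the sample.

The proof first shows that committees of all sizes share a single relative entropy budget. It then splits a poll into its typical runs, which can be controlled by committees, and its longest runs, which can be expressed through other polls of small total weight.

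Fix $\kappa>0$. In the lemmas, suprema range over all $Q$ with $\mathrm{KL}(Q)\le\kappa$, and the variables $\sigma$ are independent uniform signs.

### 2.1. *Committees of different sizes*

A *statistic of order $t$* is a bounded function of $h_1,\dots,h_t$ and of independent auxiliary randomness.

**Lemma 4.** *If $\phi_1,\dots,\phi_J$ are statistics of orders $t_1,\dots,t_J$, then for every $\lambda>0$,*

$$\mathbf E\sup_Q\sum_j\Bigl(\sigma_j\mathbf E_Q\phi_j-\frac\lambda2\,t_j\mathbf E_Q\phi_j^2\Bigr)\le\frac\kappa\lambda .$$

Inequality (1) below adapts the converse theorem for priority encoding and multilevel diversity coding (Albanese et al., 1996; Yeung & Zhang, 1999), which rests on the inequality of Han (1978). The passage from information to correlation is as in Russo and Zou (2016). A related idea, spending one entropy potential over many scales, appears in work of Burstein, Iosevich and Krause (2026) on restricted isometries.

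**Proof:** Averaging out the auxiliary randomness preserves means and reduces second moments, so we may assume there is none. Order the statistics so that $t_1\le\dots\le t_J$. Choose any feasible $Q_\sigma$ for each sign vector $\sigma$, and given $\sigma$ draw $h_1,h_2,\dots$ independently from $Q_\sigma$. Writing $\mathcal L$ for a conditional law, put

$$D_j(t)=\mathbf E\,\mathrm{KL}\bigl(\mathcal L(h_1,\dots,h_t\mid\sigma_1,\dots,\sigma_j)\,\big\|\,Q_0^t\bigr).$$

By convexity, $0\le D_j(t)\le t\kappa$. By the chain rule,

$$D_j(t)-D_j(t-1)=\mathbf E\,\mathrm{KL}\bigl(\mathcal L(h_t\mid h_{<t},\sigma_{\le j})\,\|\,Q_0\bigr).$$

This increment is nondecreasing in $t$, because the voters are exchangeable given $\sigma_{\le j}$ and further conditioning cannot reduce the expected divergence. Hence $D_j(t)/t$ is nondecreasing in $t$. Since the signs are independent, we also have

$$I(\sigma_j;h_{\le t})\le I(\sigma_j;h_{\le t}\mid\sigma_{<j})=D_j(t)-D_{j-1}(t).$$

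Setting $t_0=1$, we obtain

$$\sum_j\frac{I(\sigma_j;h_{\le t_j})}{t_j}\le\sum_j\Bigl(\frac{D_j(t_j)}{t_j}-\frac{D_{j-1}(t_{j-1})}{t_{j-1}}\Bigr)\le\kappa. \tag{1}$$

If $\sigma_j$ were independent of $h_{\le t_j}$, then $\exp(u\sigma_j\phi_j-u^2\phi_j^2/2)$ would have mean at most one for every $u$. The variational formula for relative entropy therefore gives

$$\mathbf E\bigl[u\sigma_j\phi_j-u^2\phi_j^2/2\bigr]\le I(\sigma_j;h_{\le t_j}).$$

Take $u=\lambda t_j$, divide by $\lambda t_j$, and sum using (1). ∎

We pass to nonlinear functions of these means by the vector contraction argument of Maurer (2016).

**Lemma 5.** *For $i=1,\dots,m$, let $F_i$ and $V_i$ be bounded functions of $Q$. Suppose there are countably many statistics $\phi_{ij}$, of orders $t_{ij}$, such that for all $Q,Q'$,*

$$\bigl(F_i(Q)-F_i(Q')\bigr)^2\le\sum_j\bigl(\mathbf E_Q\phi_{ij}-\mathbf E_{Q'}\phi_{ij}\bigr)^2,\qquad \sum_jt_{ij}\mathbf E_Q\phi_{ij}^2\le V_i(Q). \tag{2}$$

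*Then $\mathbf E\sup_Q\sum_i\bigl(\sigma_iF_i(Q)-\lambda V_i(Q)\bigr)\le\kappa/\lambda$ for every $\lambda>0$.*

**Proof:** There are finitely many sign vectors, so it suffices to treat a finite set of distributions $Q$. On such a set, finitely many of the statistics satisfy (2) with $\gamma F_i$ in place of $F_i$, for any $\gamma\in(0,1)$. We may therefore assume that the families are finite.

Let $W_i(Q)=\sqrt2\sum_j\sigma_{ij}\mathbf E_Q\phi_{ij}$. Khintchine's inequality $\|v\|_2\le\sqrt2\,\mathbf E|\sum_j\sigma_jv_j|$ (Szarek, 1976) gives $F_i(Q)-F_i(Q')\le\mathbf E|W_i(Q)-W_i(Q')|$. Hence for any function $G$,

$$\begin{aligned}
\mathbf E\max_Q[\sigma_iF_i(Q)+G(Q)]&=\tfrac12\max_{Q,Q'}\bigl[F_i(Q)-F_i(Q')+G(Q)+G(Q')\bigr]\\
&\le\tfrac12\mathbf E\max_{Q,Q'}\bigl[|W_i(Q)-W_i(Q')|+G(Q)+G(Q')\bigr]\\
&=\mathbf E\max_Q[W_i(Q)+G(Q)].
\end{aligned}$$

Replace $\sigma_iF_i$ by $W_i$ for one $i$ at a time, and apply Lemma 4 to the statistics $\sqrt2\phi_{ij}$. ∎

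### 2.2. *Approximation to a cutoff*

The longest runs will be selected by the function

$$w(x)=\min\{1,(2-x/\eta)_+\},\qquad \eta=2^{-9}.$$

For $s\ge0$, let $d_s=2^{s+9}$ and $a_s=3/d_s$. Then

$$\sum_{s\ge0}a_s\sqrt{d_s+2}\le\frac{3\sqrt{514}}{512\,(1-2^{-1/2})}<\frac12. \tag{3}$$

We expand $w$ in Bernstein polynomials of doubling degrees, a device used by Nacu and Peres (2005) to simulate coins.

**Lemma 6.** *There are polynomials $p_s(x)=\sum_{k=0}^{d_s}c_{s,k}\binom{d_s}{k}x^k(1-x)^{d_s-k}$, with $\sum_k|c_{s,k}|\le d_s+1$, such that $w=\sum_{s\ge0}a_sp_s$ uniformly on $[0,1]$.*

**Proof:** Let $\mathcal B_dg(x)=\mathbf Eg(\bar X_d)$, where $\bar X_d$ is the average of the first $d$ terms of a Bernoulli($x$) sequence. Define $a_0p_0=\mathcal B_{d_0}w$, and $a_sp_s=\mathcal B_{d_s}w-\mathcal B_{d_{s-1}}w$ for $s\ge1$. Uniform convergence is Bernstein's theorem. The coefficients of $\mathcal B_{d_0}w$ are $1,1,0,\dots,0$, which settles $s=0$.

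For $s\ge1$, put $d=d_{s-1}$ and write $w=w_2-w_1$, where $w_c(x)=(c-x/\eta)_+$ is convex. In the Bernstein basis of degree $2d$, the $k$th coefficient of $\mathcal B_dw_c-\mathcal B_{2d}w_c$ is

$$\mathbf E\bigl[w_c(\bar X_d)\mid\bar X_{2d}=k/(2d)\bigr]-w_c(k/(2d)),$$

which is nonnegative by Jensen's inequality. The average of a polynomial's Bernstein coefficients is its integral over $[0,1]$. Since $\mathcal B_{2d}w_c\ge w_c$, this average is at most

$$\frac1{d+1}\sum_{k=0}^dw_c(k/d)-\int_0^1w_c\le\frac c{2d},$$

because the trapezoid rule with mesh $1/d$ is exact for $w_c$. Adding the cases $c=1,2$ shows that the coefficients of $a_sp_s$ have average absolute value at most $3/(2d)=a_s$. ∎

### 2.3. *Polls*

The next lemma bounds a Rademacher average with an offset, in the spirit of Liang, Rakhlin and Sridharan (2015).

**Lemma 7.** *Consider $m$ procedures as in Definition 2, each with bounded $\tau$ and with reports in $[-1,1]$. Let their costs be $C_i$ and their sizes $N_i$. For every $\lambda>0$,*

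$$\mathbf E\sup_Q\sum_{i=1}^m\bigl(\sigma_iC_i(Q)-\lambda N_i(Q)\bigr)\le\frac{2^{26}\kappa}\lambda .$$

**Proof:** Let $\Gamma$ be the supremum of $\lambda$ times the left side, over all $\lambda>0$ and all such $m$-tuples of procedures. The left side is at most $m(1-\lambda)$, so $\Gamma$ is finite. We show that $\Gamma\le2^{25}\kappa+\Gamma/2$.

Consider one procedure, and drop the index $i$. Define the *length* of a run to be $\tau+\xi$, where $\xi$ is an independent uniform variable on $(0,1)$ that breaks ties. Given a run, let $U$ be the probability that an independent run is longer. The variable $U$ depends on $Q$, but none of the procedures or statistics built below does.

*The longest runs.* Perform $d_s+1$ independent runs in succession, with reports $\Psi_r$, and let $k_r$ count the runs longer than run $r$. Report

$$L_s=\frac1{d_s+1}\sum_rc_{s,k_r}\Psi_r .$$

The $k_r$ are a permutation of $0,\dots,d_s$, so $|L_s|\le1$. This is therefore another procedure of the permitted kind, of size $N^{(s)}=(d_s+1)N$. Given run $r$, the count $k_r$ is binomial with parameters $d_s$ and $U_r$, so the cost is $C^{(s)}(Q)=\mathbf E_Q[\Psi p_s(U)]$. By Lemma 6,

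$$C=F+\sum_{s\ge0}a_sC^{(s)},\qquad\text{where } F(Q)=\mathbf E_Q\bigl[\Psi(1-w(U))\bigr]. \tag{4}$$

*The typical runs.* We show that $F$ satisfies (2) with $V=2^{24}N$. For $n\in\{1,2,4,\dots\}$, define $L_{s,n}$ as $L_s$ with each $\Psi_r$ replaced by $\Psi_r\mathbf 1[\tau_r\le n]$. It can be computed by giving each run its own block of $n$ voters, since a run that does not finish in its block is longer than every run that does. Thus it is a statistic of order $(d_s+1)n$, bounded by one, with mean $\mathbf E_Q[\Psi\mathbf 1[\tau\le n]p_s(U)]$.

Add an index $s=-1$, with $a_{-1}=1$, $d_{-1}=0$ and $L_{-1,n}=-\Psi\mathbf 1[\tau\le n]$. By (3), $\sum_{s\ge-1}a_s\sqrt{d_s+2}\le2$.

If $\Pr_Q[\tau>n]\le\eta$, then every run with $\tau>n$ has $U\le\eta$ and contributes nothing to $F$. Hence

$$F(Q)=-\sum_{s\ge-1}a_s\mathbf E_QL_{s,n}\qquad\text{whenever }\Pr_Q[\tau>n]\le\eta. \tag{5}$$

Let $\chi_n$ indicate that one further run, on a fresh block of $n$ voters, has $\tau>n/2$. For every $s\ge-1$ and every $n$, we use the two statistics

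$$b_s\chi_nL_{s,n}\quad\text{and}\quad b_s\chi_n,\qquad\text{where } b_s^2=\frac{4a_s}{\eta^2\sqrt{d_s+2}},$$

regarding both as having order $(d_s+2)n$. The powers of two below $2\tau$ sum to at most $4\tau$, so the second sum in (2) is at most

$$\sum_s2b_s^2(d_s+2)\sum_nn\Pr_Q[\tau>n/2]\le\frac{16}{\eta^2}\cdot4N(Q)=2^{24}N(Q).$$

For the first condition in (2), fix $Q,Q'$ and let $n$ be the least power of two with $\Pr[\tau>n]\le\eta$ under both. Put $u=\mathbf E_Q\chi_n$ and $\ell_s=\mathbf E_QL_{s,n}$, and define $u',\ell_s'$ in the same way for $Q'$. By the minimality of $n$, and because $\chi_1=1$, one of $u,u'$ exceeds $\eta$. Say it is $u$. From (5) and the identity $u(\ell_s-\ell_s')=(u\ell_s-u'\ell_s')-(u-u')\ell_s'$ we get

$$\eta\,|F(Q)-F(Q')|\le\sum_sa_s\bigl(|u\ell_s-u'\ell_s'|+|u-u'|\bigr).$$

The Cauchy–Schwarz inequality now gives

$$(F(Q)-F(Q'))^2\le\sum_sb_s^2\bigl((u\ell_s-u'\ell_s')^2+(u-u')^2\bigr).$$

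Since $\mathbf E_Q[\chi_nL_{s,n}]=u\ell_s$, this proves (2).

*Combining the parts.* By (3) and (4),

$$\sigma_iC_i-\lambda N_i\le\Bigl(\sigma_iF_i-\frac\lambda2N_i\Bigr)+\sum_{s\ge0}a_s\Bigl(\sigma_iC_i^{(s)}-\frac\lambda{\sqrt{d_s+1}}N_i^{(s)}\Bigr).$$

Sum over $i$ and take expected suprema term by term. Lemma 5, with parameter $2^{-25}\lambda$, bounds the first term by $2^{25}\kappa/\lambda$. The definition of $\Gamma$ bounds the rest by $\sum_{s\ge0}a_s\sqrt{d_s+1}\,\Gamma/\lambda\le\Gamma/(2\lambda)$. ∎

### 2.4. *Proof of Theorem 3*

We may take $B=1$. First consider a poll with $\tau\le M$, reports in $[0,1]$, cost $C'$ and size $N'$, and put

$$Y=\sup_{\mathrm{KL}(Q)\le\kappa}\Bigl[\mathbf E_PC'-\mathbf E_SC'-\frac{\mathbf E_PN'+\mathbf E_SN'}{2M}\Bigr].$$

Introduce a second sample. The offset is unchanged when corresponding examples of the two samples are swapped, so symmetrization and Lemma 7, with $\lambda=1/(2M)$, give $\mathbf EY\le2^{28}M\kappa/m$. Changing one example moves $Y$ by at most $3/(2m)$. By the bounded differences inequality, with probability at least $1-\delta'$,

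$$Y\le\rho:=\frac{2^{28}M\kappa}m+2\sqrt{\frac{\ln(1/\delta')}m}. \tag{6}$$

Now cut the given poll off after $M$ voters, and apply (6) to three choices of report:

1. $\Psi$ if $\tau\le M$, and $1$ otherwise;
2. $1-\Psi$ if $\tau\le M$, and $1$ otherwise;
3. $\min(\tau,M)/M$.

Let $v$ and $\hat v$ be the true and training costs of the third poll. All three have offset $(v+\hat v)/2$. For the third, (6) says that $v\le3\hat v+2\rho$, so the offset is at most $2\hat v+\rho$.

The cost of the first poll lies between $C$ and $C+\Pr_Q[\tau>M]$, and the same holds for the second with $1-C$ in place of $C$. Moreover $\mathbf E_S\Pr_Q[\tau>M]\le\hat v\le\bar N/M$. Thus with probability at least $1-3\delta'$, every $Q$ with $\mathrm{KL}(Q)\le\kappa$ satisfies

$$|\mathbf E_PC-\mathbf E_SC|\le3\bar N/M+2\rho. \tag{7}$$

Apply (7) for all integers $j,l\ge0$ with $2^l\le m$, taking

$$\kappa=2^{l-j},\qquad M=\bigl\lceil2^j\sqrt{m/2^l}\,\bigr\rceil,\qquad\delta'=2^{-j-l}\delta/12.$$

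The failure probabilities sum to at most $\delta$. Given $Q$ with $\bar N$ and $\mathrm{KL}(Q)$ finite, take the least $j\ge0$ with $\bar N\le2^j$, and then the least $l\ge0$ with $\mathrm{KL}(Q)\le2^{l-j}$. Then $2^j\le2\bar N$ and $2^l\le1+4\bar N\,\mathrm{KL}(Q)$. If $2^l>m$, the claimed bound is trivial for $K\ge2$. Otherwise

$$\frac{\bar N}M\le\sqrt{\frac{2^l}m},\qquad\frac{M\kappa}m\le2\sqrt{\frac{2^l}m},\qquad\ln\frac1{\delta'}\le2^l+\ln\frac{24\bar N}\delta,$$

and (7) gives the theorem. ∎

## 3. Margins

We return to voters with values in $\{-1,1\}$, and write $f=\mathbf E_Qh$.

### 3.1. *A sequential cost function*

Taking the poll to be a truncated version of Wald's (1945) sequential test gives the following bound.

**Corollary 8.** *Let $2\le|H|<\infty$ and $\theta,\epsilon\in(0,1)$. With probability at least $1-\delta$, every $f\in\operatorname{co}(H)$ satisfies*

$$\Pr_P[yf(x)\le0]\le\Pr_S[yf(x)<\theta]+\epsilon+O\left(\sqrt{\mathbf E_S\Bigl[\frac{\ln(4/\epsilon)}{\theta\max(\theta,|f(x)|)}\Bigr]\frac{\ln|H|}m+\frac{\ln(2/\delta)}m}\right).$$

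**Proof:** Let $b=\ln(4/\epsilon)/\theta$, $T=\lceil8b/\theta\rceil$ and $W_t=\sum_{j\le t}(yh_j(x)-\theta/2)$. Stop when $|W_t|\ge b$ or $t=T$, and report $\mathbf 1[W_\tau\le0]$.

If the margin $\alpha$ is at most zero, then $e^{\theta W_t}$ is a supermartingale, so $W_t$ reaches $b$ with probability at most $e^{-\theta b}=\epsilon/4$. By Hoeffding's inequality, $\Pr[W_T\ge0]\le e^{-T\theta^2/8}\le\epsilon/4$. The cost is therefore at least $1-\epsilon/2$. Symmetrically, it is at most $\epsilon/2$ if $\alpha\ge\theta$.

Wald's identity gives $|\alpha-\theta/2|\,N=|\mathbf EW_\tau|\le3b$. Together with $N\le T$, this yields $N\le9b/\max(\theta,|\alpha|)$. Now apply Theorem 3 with the uniform prior. ∎

In this penalty, an example that is misclassified decisively is as cheap as one that is classified decisively. This is relevant to the finding of Mason et al. (2000) that it can pay to give up on some training examples.

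For instance, let $r=\ln|H|/m$ be small and let $\theta=r^{1/4}$. Suppose that a tenth of the training margins equal $-1/2$, a fraction $\theta$ equal $\theta$, and the rest equal $1/2$. With $\epsilon=r$ and fixed $\delta$, Corollary 8 bounds the error by

$$1/10+O\bigl(r^{3/8}\sqrt{\ln(1/r)}\bigr).$$

The bound of Larsen and Schalburg (2025) is $1/10+\Omega(r^{1/4})$ at every threshold, since it pays either the fraction $\theta$ or a penalty of order at least $\sqrt r/\theta$. The same is true of the contraction bound with any Lipschitz cost function. Averages of inverse margins appear in other settings, with additional logarithmic factors, in Wei and Ma (2020).

### 3.2. *Arbitrary cost functions*

Lemma 5 also applies to cost functions that are not given by polls. For bounded measurable $C:[-1,1]\to\mathbb R$, let $G(C,m,\kappa)$ be the supremum, over all $X$, $P$, finite $H$ and priors $Q_0$, of

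$$\mathbf E\sup_{\mathrm{KL}(Q)\le\kappa}\bigl[\mathbf E_PC(yf(x))-\mathbf E_SC(yf(x))\bigr].$$

An upper bound with $\kappa=\ln|H|$ applies to all of $\operatorname{co}(H)$. Define

$$\omega(\epsilon)=\sup\bigl\{C(\alpha)-C(\beta):|\arcsin\alpha-\arcsin\beta|\le\epsilon\bigr\}.$$

**Theorem 9.** *For every $C$, every $m$ and every $\kappa>0$,*

$$\tfrac12\,\omega\bigl(\sqrt{\kappa/m}\bigr)\le G(C,m,\kappa)\le19\,\omega\bigl(\sqrt{\kappa/m}\bigr).$$

**Proof:** Put $\epsilon=\sqrt{\kappa/m}$. For margins $\alpha,\beta$, let $a,a'$ be their arcsines, and let $p=(1+\alpha)/2$ and $q=(1+\beta)/2$. The Hellinger distance

$$\Delta=\Bigl((\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2\Bigr)^{1/2}=2\sin\frac{|a-a'|}4$$

lies between $\sqrt2|a-a'|/\pi$ and $|a-a'|/2$.

For the upper bound, fix an example. For $t\ge1$, let $\phi_t=1/t$ if exactly one of the first $t$ voters is correct, and $\phi_t=0$ otherwise. At margin $\alpha$, both $\mathbf E\phi_t$ and $t\mathbf E\phi_t^2$ equal $p(1-p)^{t-1}$, so $\sum_tt\mathbf E\phi_t^2\le1$. For $p\ne q$, summing geometric series gives

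$$\sum_t\bigl(p(1-p)^{t-1}-q(1-q)^{t-1}\bigr)^2=\frac{2(p-q)^2}{(2-p)(2-q)(p+q-pq)}\ge\frac{(\sqrt p-\sqrt q)^2}2 .$$

Include also the corresponding statistics for incorrect voters. The squared distance between the two vectors of means is then at least $\Delta^2/2\ge(a-a')^2/\pi^2$.

Suppose that $c(a)=C(\sin a)$ is $L$-Lipschitz. Multiplying the statistics by $\pi L$ gives (2) with $V=2\pi^2L^2$. By symmetrization and Lemma 5, the expected gap is at most

$$\frac2m\inf_{\lambda>0}\Bigl(2\pi^2L^2m\lambda+\frac\kappa\lambda\Bigr)=4\sqrt2\,\pi L\epsilon\le18L\epsilon .$$

For general $C$, take $L=\omega(\epsilon)/\epsilon$. Since $|c(a)-c(a')|\le\omega(\epsilon)+L|a-a'|$, the $L$-Lipschitz function $\inf_{a'}[c(a')+L|a-a'|]$ lies between $c-\omega(\epsilon)$ and $c$. The upper bound follows.

For the lower bound, take $C(\alpha)>C(\beta)$ with $|a-a'|\le\epsilon$. Let $P$ be uniform on $2m$ points, all labelled $1$, and let $H=\{-1,1\}^{2m}$. Under $Q_0$, let the coordinates be independent with mean $(\alpha+\beta)/2$. Given $S$, let $Q$ have independent coordinates, with mean $\beta$ on the sample and $\alpha$ elsewhere. Bounding relative entropy by the chi-squared divergence, each coordinate contributes at most

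$$\frac{(p-q)^2}2\Bigl(\frac1{p+q}+\frac1{2-p-q}\Bigr)\le\Delta^2\le\frac{\epsilon^2}4 .$$

Thus $\mathrm{KL}(Q)\le\kappa$. At least half of the points are unseen, so the gap is at least $(C(\alpha)-C(\beta))/2$. ∎

For example, the standard deviation $\sqrt{1-f(x)^2}$ of the vote generalizes uniformly over $\operatorname{co}(H)$ at rate $\sqrt{\ln|H|/m}$. Its slope is unbounded, and Lipschitz approximation followed by ordinary contraction gives only $(\ln|H|/m)^{1/4}$.

## 4. Lower bounds

For a committee of fixed size, the PAC-Bayesian bound loses its square root when the training cost is zero (Langford et al., 2001). No such improvement is possible in terms of the average size.

**Proposition 10.** *Let $n,b$ be positive integers with $nb\le m\le n^2b$. There are $P$, $Q_0$ and a poll with reports in $\{0,1\}$ such that, with probability at least $1/2$, some $Q$ satisfies $\mathrm{KL}(Q)=b\ln2$, $\bar N\le3n^2b/(2m)$, $\mathbf E_SC=0$ and*

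$$\mathbf E_PC\ge\frac{nb}{8m}\ge\frac19\sqrt{\frac{\bar N\,\mathrm{KL}(Q)}m}.$$

**Proof:** Give mass $1/(4m)$ to each point $(j,k)$ with $1\le j\le n$ and $1\le k\le b$, and the remaining mass to a point $0$. All labels are $1$. Let $Q_0$ be uniform on $H=\{1,\dots,n\}\times\{-1,1\}^b$. The voter $(j,g)$ votes $1$ at $0$, votes $g_k$ at $(j,k)$, and abstains elsewhere. The poll reports whether the first voter that does not abstain errs.

Let $Q$ be uniform on the $n$ voters $(j,g^j)$, where $g^j_k=1$ exactly when $(j,k)$ occurs in $S$. Then $\mathrm{KL}(Q)=b\ln2$ and $\mathbf E_SC=0$. The size is $1$ at the point $0$ and $n$ elsewhere. By Markov's inequality, with probability at least $1/2$ at most $nb/2$ examples differ from $0$. In that case $\bar N\le1+n^2b/(2m)$, and at least $nb/2$ points have cost one. ∎

The proof of Theorem 1 bounds the gap simultaneously for all fixed lists $h_1,h_2,\dots$ of voters. The next result shows that this approach cannot yield Theorem 3. It also shows that learning the order of the voters, as in Wang, Gupta and You (2018), can have a statistical price.

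**Proposition 11.** *Let $m\ge2b$. There are a distribution $P$, a class of $2^b$ classifiers, and a poll with reports in $[0,1]$ whose stopping time depends only on the example and has $\mathbf E_P\tau\le3/2$, such that*

$$\mathbf E\max_{h_1,h_2,\dots}\bigl[\mathbf E_P\Psi-\mathbf E_S\Psi\bigr]\ge\sqrt{\frac{b\ln(m/(2b))}{96\,m}} .$$

For the same poll with independently drawn voters, Theorem 3 gives an expected gap of $O(\sqrt{b/m})$.

**Proof:** Let $T=\lfloor(m/(2b))^{1/3}\rfloor$ and $\Lambda=\sum_{t\le T}1/t$, so that $\frac13\ln(m/(2b))\le\Lambda\le T$. Give mass $1/(2b\Lambda t^2)$ to each point $(t,k)$ with $1\le t\le T$ and $1\le k\le b$, and the remaining mass to a point $0$. Labels are uniformly random. A voter $g\in\{-1,1\}^b$ votes $g_k$ at $(t,k)$ and $1$ at $0$.

At $(t,k)$, the poll inspects $t$ voters and reports whether the last one errs. At $0$, it inspects one voter and reports $1/2$. Then $\mathbf E_P\tau\le3/2$, and $\mathbf E_P\Psi=1/2$ for every list.

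Let $W_{t,k}$ be the sum of the training labels at $(t,k)$. Choosing $h_t$ to agree with the signs of these sums gives a gap of $\sum_{t,k}|W_{t,k}|/(2m)$. With $\mu_t=m/(2b\Lambda t^2)\ge1$, we have $\mathbf EW_{t,k}^2=\mu_t$ and $\mathbf EW_{t,k}^4\le\mu_t+3\mu_t^2\le4\mu_t^2$. Hölder's inequality gives $\mathbf E|W_{t,k}|\ge\sqrt{\mu_t}/2$. The expected gap is therefore at least $\sqrt{b\Lambda/(32m)}$. ∎

## 5. Conclusions

We asked whether the committee in the bound of Mason, Bartlett and Baxter must have a fixed size. It need not: for any stopping rule, the average number of voters consulted on the training set plays the same role. The reason is that independently drawn voters are exchangeable, so that committees of all sizes draw on one relative entropy budget. The same fact determines the generalization gap of every margin cost function.

Our constant $K$ is very large, so Theorem 3 settles the rate but is not a usable numerical certificate. We do not know whether the leading constant $1/\sqrt2$ of Theorem 1 survives early stopping.
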